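# SCHAEFER'S GAME IS PSPACE-COMPLETE ON PLANAR FORMULAS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Schaefer's game on positive CNF formulas, also known as the Maker–Breaker game, is a standard starting point for hardness proofs of board games. Its known hard instances are not planar, so these proofs usually have to make lines cross on the board.

Our result: deciding the winner is PSPACE-complete even when the incidence graph of the formula is planar and has maximum degree 4. For planar formulas with exactly $k$ variables in every clause, the problem is PSPACE-complete for $k=4$ and $k=5$, and is solvable in polynomial time for every other $k$.

We give two applications, neither of which needs a crossing gadget. The Maker–Breaker domination game is PSPACE-complete on planar bipartite graphs of maximum degree 6, and generalized Tumbleweed is PSPACE-complete on configurations with no empty cells and no gray stones.

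Combinatorial Games, Maker–Breaker Games, Planar Formulas, PSPACE-complete Problems.

## 1. Introduction

Lichtenstein's theorem that SAT and QBF stay hard on planar formulas [11] removed the need for crossing gadgets, or **bridges**, from many reductions. For two-player board games, a common source problem is Schaefer's game on positive CNFs [15], and to our knowledge no planar version of it was known to be hard. Lichtenstein's gadget does not apply: it uses negations and a prescribed order of the variables, and Schaefer's game has neither.

Reductions have therefore handled crossings in other ways. The proof for Dots & Boxes builds a bridge of its own [3]. Others, such as [4], pass through the Constraint Logic of Hearn and Demaine [9], whose gadgets the target game must then simulate. In his proof for Tumbleweed, Bahack [2] singles out the non-planarity of Schaefer's game as the main obstacle. He overcomes it by a race in which neither player has a move to spare, and suggests that races could replace bridges in other games as well.

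We carry out this suggestion inside Schaefer's game itself, so that later reductions can start from a planar formula.

Without planarity, hardness was proved for clauses of size at most 11 by Schaefer [15], of size 6 by Rahman and Watson [14], of size 5 by Koepke [10], and of size 4 by Galliot [6]. It also holds when each variable occurs a bounded number of times [13, 6]. For clauses of size at most 3 the game is solvable in polynomial time [7], so our clause size is optimal unless P = PSPACE.

From [14, 10, 6] we take the idea of forcing a sequence of moves and punishing deviations by a pairing. From [10, 6] we take the idea of moving a token through a digraph in this way. The difficulty is to do so in the plane. For instance, the wires of [6] place a pair of variables in three clauses, which creates a $K_{3,3}$ minor once the wire lies on a cycle. Our main new component is a planar wire that tolerates one extra move of the opponent anywhere.

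In §2 we define the game and the decision problem. In §3 we define a token game on planar networks, adapted from Lichtenstein and Sipser [12].

In §4 we reduce the token game to Schaefer's game on planar formulas of maximum degree 4 (Theorem 11).

In §5 we settle the planar $k$-uniform case for every $k$ (Theorem 14).

In §6 we give the two applications, and in §7 we discuss the technique and some remaining questions.

## 2. Original and Planar Schaefer's Game

2.1. **Players, Formulas and Positions.** A **formula** is a finite family of **clauses**, each a set of variables. Two players, **Red** (he) and **White** (she), alternately take a free variable. White wins if she takes all the variables of some clause, and otherwise Red wins. Thus Red sets variables to true and wants to satisfy a positive CNF. In the language of positional games, White is Maker and Red is Breaker.

A position is again a formula. When Red takes a variable, the clauses containing it are **satisfied** and are removed. When White takes a variable, it is **erased** from every clause. We write $\phi-S$ for $\phi$ with the variables of $S$ erased.

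The following standard consequence of strategy stealing (see [2, Claim 2]) is used throughout.

**Fact 1.** *An extra variable never harms its owner. In particular, allowing passes, or adding variables that occur in no clause, does not change the winner.*

2.2. **Our Decision Problem.** The **incidence graph** of a formula joins each clause to its variables. A formula is **planar** if this graph is planar. It is **$k$-uniform** if every clause has exactly $k$ variables. Our problem is the planar restriction of the problem $WSPF$ of [2]:

$$PWSPF=\{\phi \mid \phi \text{ is planar, and Red wins } \phi \text{ moving first}\}.$$

2.3. **Safe Formulas.** A formula is **safe** if Red wins it when *White* moves first. A single clause of two variables is safe, and we call it a **pair**. A variable is **private** if it occurs in only one clause.

*Claim* 2. The following hold.

(a) If $\psi$ is safe and every clause of $\phi$ contains a clause of $\psi$, then $\phi$ is safe.

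(b) A union of safe formulas on pairwise disjoint sets of variables is safe.

(c) If every family $F$ of clauses of $\phi$ involves at least $2|F|$ variables, then $\phi$ is safe.

(d) Let $x\ne y$ lie in a common clause of $\phi$, with $y$ private. If the position after White takes $x$ and Red takes $y$ is safe, then $\phi$ is safe.

*Proof.* For (a), Red follows his strategy for $\psi$. For (b), he answers in the formula in which White has just played. For (c), Hall's theorem gives disjoint pairs, one inside each clause, and we apply (b) and (a). For (d), let $\psi$ be the union of the new position and the pair $\{x,y\}$, and again apply (b) and (a). □

Part (c) is due to Hales and Jewett [8], and (d) is a case of the greedy move lemma of [6].

The choice of the first player does not affect our hardness results. Red wins two disjoint copies of $\phi$ moving first if and only if $\phi$ is safe, because White can start in the copy that he has not touched. It therefore suffices to prove that safety is hard to decide.

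## 3. The Token Game

3.1. **Networks.** A **network** is an acyclic digraph, possibly with parallel arcs, whose nodes have the following types.

| Node | Incoming arcs | Outgoing arcs |
|---|---|---|
| start (exactly one) | 0 | 1 |
| White fork or Red fork | 1 | 2 |
| merge | 2 | 1 |
| checkpoint | 1 | 1 |
| test | 1 | 0 |

Each test is joined by an undirected **link** to a checkpoint, and different tests are linked to different checkpoints. The network is **planar** if its arcs and links together form a planar graph.

A token moves from the start along the arcs. At a fork, the owner of the fork chooses the arc. The game ends when the token reaches a test, and White wins if and only if the token has visited the checkpoint linked to that test.

A Red fork is **guarded** if one of its outgoing arcs leads to a checkpoint $C$, the other leads to a White fork $E$, and an arc from $E$ leads to a test $T$ linked to $C$.

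3.2. **Complexity of the Token Game.** The following proof adapts the one for planar Geography in [12].

*Claim* 3. Deciding the winner of the token game is PSPACE-hard on planar networks in which every Red fork is guarded.

*Proof.* We reduce from the truth of quantified 3-CNF formulas, which is PSPACE-complete [16].

For each variable, in the order of quantification, the token passes a fork, one of two branches, and a merge. The fork is White's for an existential variable and Red's for a universal one. The branches correspond to the two literals, and each carries one checkpoint per occurrence of its literal.

After the last merge, a binary tree of Red forks selects a clause, and a binary tree of White forks selects a literal in it. A **long arc** then leads to a test linked to the checkpoint of that occurrence. White wins exactly when the quantified formula is true.

*Planarity.* Without the long arcs, the network is a chain of cycles with trees attached. Draw it with all the trees in the outer face. Along the boundary of that face, the starting points of the long arcs come consecutively, and so do the tests. We may thus view the face as a rectangle, with the starting points at the bottom and the tests at the top. Draw the long arcs upward, so that any two cross at most once and all crossings have different heights.

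Replace each crossing of two arcs $\alpha,\beta$ as in Figure 3.1. The result is planar, and it is acyclic because the crossings are ordered by height.

```
   rest of β                 rest of α
       ^                         ^
       |                         |
      E_α <----- Red fork ----> E_β
       |            ^            |
       v            |            v
      test        merge         test
       :          ^   ^          :
       :         /     \         :
       :...... C_α     C_β ......:
                ^       ^
                α       β
```

Figure 3.1. A crossing. $C_\alpha,C_\beta$ are checkpoints, $E_\alpha,E_\beta$ are White forks, and the dotted lines are links.

A token arriving along $\alpha$ visits $C_\alpha$ and not $C_\beta$. If Red sends it to $E_\alpha$, White wins by choosing the test. If he sends it to $E_\beta$, the test would lose for White. Hence either player can ensure that the token continues along $\alpha$ or that the opponent loses. The same holds for $\beta$, so the winner is unchanged.

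*Guards.* At every Red fork, insert a checkpoint $C$ on one outgoing arc and a White fork $E$ on the other. Draw the test $T$ and its link in the angle between the two arcs. A token at $E$ has not visited $C$, so White's new option loses, and again the winner is unchanged. □

## 4. The Computational Complexity of the Planar Game

4.1. **The Game is in PSPACE.** A play has at most one move per variable. A depth-first evaluation of the game tree therefore uses polynomial space.

4.2. **Schematic Description.** Given a network $\Gamma$ as in Claim 3, we build a formula $\phi(\Gamma)$ that is safe if and only if Red wins $\Gamma$. Every arc becomes a wire, and every node becomes a gadget with at most two clauses.

White moves the token by making threats that Red must answer. If she spends a move elsewhere, Red spends his reply on stopping the token. The rest of the formula must then be safe, although White has one extra variable in it, at a place of her choice. Most of the work goes into this last property.

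We write $\langle x_1,\dots,x_r\rangle$ for the clause consisting of $x_1,\dots,x_r$ and one new private variable, which we call *its* private variable. All the clauses of $\phi(\Gamma)$ have this form, with $r\le3$.

Suppose that White owns $x_1,\dots,x_{r-1}$ and the other two variables are free. She can then take $x_r$, and Red must take the private variable or lose at once. We call this exchange a **step**.

4.3. **The Gadgets.**

4.3.1. *Amplifier.* The amplifier $A(a,b;u,w)$ has inputs $a,b$, outputs $u,w$, new variables $c,d,e$, and five clauses:

$$\langle a,b,c\rangle,\quad \langle b,c,d\rangle,\quad \langle c,d,e\rangle,\quad \langle c,e,u\rangle,\quad \langle d,e,w\rangle .$$

If White owns both inputs, she can take $c,d,e,u,w$ by five steps.

```
u ----- e ----- w
 \     / \     /
  \   /   \   /
   \ /     \ /
    c ----- d
    | \     |
    |   \   |
    |     \ |
    a ----- b
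```

Figure 4.1. An amplifier. Each clause is drawn inside its triangle, together with its private variable.

*Claim* 4. An amplifier is safe after erasing (i) any two of its variables, or (ii) either one of its inputs and both outputs.

*Proof.* (i) Consider a nonempty family $F$ of its clauses, in the order listed. The first has four variables. Each later one adds at least two more, namely its last listed variable and its private variable. So $F$ involves at least $2|F|+2$ variables, and Claim 2(c) applies after any two are erased.

(ii) Let $y_1,\dots,y_5$ be the private variables. The first clause contains the pair formed by $y_1$ and the remaining input. The other four contain, respectively,

$$\{c,d,y_2\},\quad\{c,d,e\},\quad\{c,e,y_4\},\quad\{d,e,y_5\}.\tag{1}$$

It suffices to show that (1) is safe. By symmetry, White's first move is $c$ or $y_2$. Red answers $d$. The only unsatisfied clause then contains the free pair $\{e,y_4\}$. □

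4.3.2. *Wire.* A wire is the union of five amplifiers, which share only the variables named here:

$$\begin{aligned}
A_0&=A(a,b;g,g'), & A_1&=A(g,g';h,h'), & A_2&=A(h,h';j,j'),\\
A_3&=A(g,j;p,m), & A_4&=A(g',j';q,n).
\end{aligned}$$

We also allow the variant with $A_0=A(a,b;g',g)$. The claims about play below hold for both variants.

We call $a$ the **light input**, $b$ the **heavy input**, $p$ and $q$ the **main outputs**, and $m$ the **spare output**. All other variables, including $n$, are **inner**. The variable $c$ of $A_0$ is the **gate**.

Suppose that White owns both inputs and the rest of the wire is free. She can then **run** the wire, by making its 25 steps in the order listed. Afterwards she owns $p,m,q$, every clause of the wire is satisfied, and it is her turn.

The wire is **sealed** if Red owns its heavy input or its gate. In either case, every clause of the wire that contains an input is satisfied.

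*Claim* 5. Let $W$ be a wire.

(i) $W-\{p,m,q,v\}$ is safe if $v$ is an input.

(ii) $W-\{p,q,v\}$ is safe for every variable $v$.

*Proof.* We make the five amplifiers disjoint by letting one amplifier keep each shared variable and erasing it from the others. By Claim 2, it then suffices that each amplifier is safe.

If $v$ is a variable of $W$ other than an input, then it is a non-input variable of exactly one amplifier, which we call **damaged**. Table 1 lists the inputs kept by $A_1,\dots,A_4$. A shared variable not listed in the row is kept by the amplifier of which it is an output. The variables erased in the statement are erased everywhere.

| Case | $A_1$ keeps | $A_2$ keeps | $A_3$ keeps | $A_4$ keeps |
|---|---|---|---|---|
| $v\in\{a,b\}$ | $g$ | $h$ | $j$ | $j'$ |
| $A_0$ damaged | one of $g,g'$, other than $v$ | $h$ | $j$ | $j'$ |
| $A_1$ damaged | $g,g'$ | one of $h,h'$, other than $v$ | $j$ | $j'$ |
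| $A_2$ damaged, $v\ne j$ | $g$ | $h,h'$ | $j$ | $g'$ |
| $A_2$ damaged, $v=j$ | $g'$ | $h,h'$ | $g$ | $j'$ |
| $A_3$ damaged | $g'$ | $h$ | $g,j$ | $j'$ |
| $A_4$ damaged | $g$ | $h$ | $j$ | $g',j'$ |

TABLE 1. Dividing the shared variables of a wire.

In every row, an undamaged amplifier loses at most one input and its two outputs, so Claim 4(ii) applies. The damaged amplifier loses only $v$ and one output, so Claim 4(i) applies. In the first row no amplifier is damaged, so $m$ may be erased as well. This proves (i), and also (ii) when $v$ is an input or lies outside $W$. □

4.3.3. *Nodes.* Take a separate wire for every arc of $\Gamma$, and join the wires as in Table 2. There $p,m,q$ are the outputs of the incoming wire, and the inputs of an outgoing wire are listed as (light, heavy).

At a merge, we identify the outputs $p$ of the two incoming wires, and call their other main outputs $q$ and $q'$. At a checkpoint, the variable $p$ is called its **flag**.

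| Node | New variables | Clauses | Inputs of the outgoing wires |
|---|---|---|---|
| start | $a,b$ | $\langle a\rangle,\ \langle b\rangle$ | $(a,b)$ |
| checkpoint | none | none | $(p,q)$ |
| merge | none | $\langle p,q,q'\rangle$ | $(q,q')$ |
| White fork | $t,f$ | $\langle m,t,f\rangle,\ \langle t,f\rangle$ | $(p,t)$ and $(q,f)$ |
| Red fork | $x$ | none | $(p,x)$ and $(q,x)$ |
| test | none | $\langle p,q,z\rangle$, where $z$ is the flag of the linked checkpoint | none |

TABLE 2. The node gadgets.

This completes the definition of $\phi(\Gamma)$.

*Claim* 6. The variants of the wires can be chosen so that $\phi(\Gamma)$ is planar. Every variable occurs in at most 4 clauses.

*Proof.* To draw a wire, stack $A_0,A_1,A_2$, each as in Figure 4.1, with $g,h,j$ on the left. Attach $A_3$ on the left at $g,j$, and $A_4$ on the right at $g',j'$. This gives a drawing in a disc with $a,p,m,q,b$ in this order on the boundary.

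We view the disc as a ribbon, with the inputs at one end and $p,m,q$ at the other. Reflecting the whole ribbon reverses both ends. Reflecting only $A_0$, which gives the other variant, reverses only the input end. So the orientations of the two ends can be chosen independently.

Replace each arc of a plane drawing of $\Gamma$ by such a ribbon, and draw the nodes as follows.

- At a merge, attach the three ribbons to the sides of a triangle $p,q,q'$, with the clause inside.
- At a Red fork, attach them to the sides of a triangle $p,q,x$.
- At a White fork, use a pentagon $p,m,q,f,t$. The ribbons attach along $pmq$, $qf$ and $tp$. One clause lies in the triangle $m,f,t$, and the other lies on the side $ft$.
- At a checkpoint, join the ribbons end to end, with the flag on the side of the link.
- At a test, put the clause at the end of the ribbon, and draw its edge to the flag along the link.
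- At the start, the two clauses are pendant paths.

Within a wire, $a,p,m,q$ occur once, $b$ occurs twice, $g'$ and the five copies of $c$ occur four times, and all other variables occur at most three times. By Table 2, the only further variables occurring more than three times are $q'$, $t$, $f$ and $x$, which occur four times each. □

4.4. **The Protocol.** As in [2], we describe the intended play and then show that leaving it does not help. Whenever the token arrives at a node, White is to move.

1. At the start, White takes $a$ and $b$ by two steps, and runs the outgoing wire.
2. At a checkpoint, she runs the outgoing wire.
3. At a merge, she owns $p$ and one of $q,q'$. She takes the other by a step, and runs the outgoing wire.
4. At a White fork, she takes $t$ or $f$, and Red takes the other. This seals one outgoing wire, and she runs the other wire.
5. At a Red fork, she takes $x$, and Red takes the gate of one outgoing wire. This seals it, and she runs the other wire.
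6. At a test, the protocol ends.

Plays of the protocol correspond to plays of the token game. White owns the flag of a checkpoint exactly when the token has visited it.

4.5. **Correctness Claims.** We give every variable except the spare outputs a **home** node. The home of a wire's inner variables is the node where the wire begins. The home of its main outputs is the node where it ends. The new and private variables of a node gadget have that node as their home.

*Claim* 7. If White wins $\Gamma$, then she wins $\phi(\Gamma)$ moving first.

*Proof.* White plays according to the protocol and her winning strategy in $\Gamma$. We may assume that Red answers every step, since otherwise he loses at once.

She maintains the following invariant. When she is about to run a wire ending at a node $N$, the following are free:

- all the variables of that wire except its inputs;
- all the variables whose home is reachable from $N$, including $N$ itself;
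- the spare outputs of the wires leaving those nodes.

Protocol moves preserve the invariant, because $\Gamma$ is acyclic. Red has a choice only at forks.

*White fork.* Say that White takes $t$. The two clauses of the fork become $\{f,y\}$ and $\{f,y'\}$, where $y,y'$ are private. Red must take one of $f,y,y'$, or else White takes $f$ and then one of $y,y'$. None of these three replies affects the invariant.

*Red fork.* Let $F$ be the fork, let $C,E,T$ be the nodes guarding it, and let $W_C,W_E,W_T$ be the wires entering them. White takes $x$, and Red takes some variable $v$. The nodes $C,E,T$ have one incoming arc each, and $\Gamma$ is acyclic. Hence neither $F$ nor $C$ is reachable from $E$, and none of $F,E,T$ is reachable from $C$.

- Suppose that $v$ is in $W_C$. Then its home is $F$ or $C$, or it is the spare output of $W_C$. White proceeds as if Red had sent the token to $E$, and the invariant holds.
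- Suppose that $v$ is not in $W_C$, but is in $W_E$, in $W_T$, or in a clause of the gadget at $E$ or $T$. Then its home is $F$, $E$ or $T$, or it is the spare output of $W_E$ or $W_T$. White proceeds as if Red had sent the token to $C$, and the invariant holds.
- Otherwise White runs $W_C$, which gives her the flag of $C$. She then runs $W_E$, chooses the arc to $T$ at the White fork $E$, and runs $W_T$. She wins by taking the private variable of the clause at $T$.

If she has not won earlier, the token arrives at a test whose flag she owns. She takes the private variable of its clause and wins. □

For the converse we need a form of safety that survives one extra White move. Call a formula on the variables of $\phi(\Gamma)$ **stable** if it is safe after erasing all the spare outputs, and is also safe after erasing, instead, any single variable.

*Claim* 8. A union of stable formulas that share only spare outputs is stable.

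*Proof.* Erasing all the spare outputs leaves a disjoint union of safe formulas. This also covers the erasure of a single variable that is a spare output or does not occur. Any other variable $v$ occurs in exactly one of the formulas. Erase $v$ from that formula and the spare outputs from all the others. Again we get a disjoint union of safe formulas, and Claim 2 applies. □

For a node $N$, let the **block** $B_N$ consist of the clauses of its gadget and of its outgoing wires, with every variable whose home is another node erased. For a wire $W$, let $W^\circ$ consist of its clauses that contain no input, with its main outputs erased.

*Claim* 9. Every $W^\circ$ is stable, and so is $B_N$ for every node $N$ other than the start.

*Proof.* For $W^\circ$ and for a checkpoint, this follows directly from Claim 5. The block of a test is a single clause with three variables, none of them a spare output. In the remaining cases, we first treat the erasure of the spare outputs, and then the erasure of a single variable $v$.

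*Merge.* Let $y$ be the private variable of its clause. Use the pair $\{p,y\}$ for that clause, and Claim 5 for the wire. This handles both kinds of erasure, unless $v\in\{p,y\}$. In that case, pair the other of $p,y$ with $q$. Erase the input $q$ from the wire and apply Claim 5(i).

*Red fork.* Erase $x$ from both wires and apply Claim 5(i) to each. This handles the spare outputs and the case $v=x$. Any other $v$ occurs in at most one of the two wires of the block. Let that wire keep $x$, and apply Claim 5(ii) to it. Erase $x$ from the other wire and apply Claim 5(i).

*White fork.* Use the pair $\{t,f\}$ for both clauses of the fork. Erase $t$ and $f$ from the wires and apply Claim 5(i) to each. This handles the spare outputs, and any $v$ outside the two outgoing wires.

Otherwise, by symmetry, $v$ is in the wire with inputs $(p,t)$. Apply Claim 5(ii) to that wire. Pair $m$ with the private variable of $\langle m,t,f\rangle$, and $f$ with the private variable of $\langle t,f\rangle$. Erase $f$ from the other wire and apply Claim 5(i). □

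*Claim* 10. If Red wins $\Gamma$, then $\phi(\Gamma)$ is safe.

*Proof.* Consider a position reached by the protocol, with the token just arrived at a node $N$. Suppose that Red wins the token game from this point, given the checkpoints visited so far. We prove that the position is safe, by induction on the length of a longest path from $N$. The initial position is the case in which $N$ is the start.

Let $D$ be the union of the blocks $B_M$ of all unvisited nodes $M$ and the formulas $W^\circ$ of all sealed wires $W$. (The node $N$ counts as visited.) These formulas share only spare outputs, so $D$ is stable by Claims 8 and 9. The same is true after adding $W^\circ$ for any wires $W$ leaving $N$.

White owns no variable of $D$, or of these added formulas. Indeed, her variables either have a visited home or are spare outputs of wires that she has run, and she owns no inner variable of any other wire.

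The gadgets of the earlier nodes and the wires already run are satisfied. So are the clauses of sealed wires that contain an input. Hence every remaining clause contains a clause of $D$, except possibly those of the gadget and the outgoing wires of $N$.

*Start, checkpoint or merge.* The protocol reaches the next node by steps alone. The position there is safe by induction. Applying Claim 2(d) to these steps, last to first, shows that the present position is safe.

*Test.* Since Red wins, the linked checkpoint is unvisited, and its flag $z$ is free. After the step in which White takes $z$, every remaining clause contains a clause of the safe formula $D-\{z\}$. Apply Claim 2(a) and (d).

*Red fork.* Let White take $v$. If $v=x$, Red seals the wire that his strategy in $\Gamma$ rejects, by taking its gate. The resulting position is safe, by induction and Claim 2(d) applied to the other wire.

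If $v\ne x$, Red takes $x$, which seals both outgoing wires $W_1,W_2$. Every remaining clause then contains a clause of $(D\cup W_1^\circ\cup W_2^\circ)-\{v\}$, which is safe.

*White fork.* Let White take $v$. If $v\in\{t,f\}$, Red takes the other. He wins the token game after either choice, so induction and Claim 2(d) apply as before.

Otherwise, let $W_1$ and $W_2$ be the wires with inputs $(p,t)$ and $(q,f)$. By symmetry, assume that $v$ is not an inner variable of $W_2$. Red takes $t$, which satisfies both clauses of the fork and seals $W_1$.

Erase from $W_2$ its input $q$ and its three outputs. The result is safe by Claim 5(i). Its variables are $f$ and the inner variables of $W_2$, all of which are free. None of them occurs in the safe formula $(D\cup W_1^\circ)-\{v\}$. Every remaining clause contains a clause of one of these two formulas, so the position is safe. □

4.6. **The Planar Game is PSPACE-Complete.** The formula $\phi(\Gamma)$ is computable in polynomial time. Claims 3, 6, 7 and 10 show that safety is PSPACE-hard to decide. With §4.1 and the doubling at the end of §2.3, we get our main result.

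**Theorem 11.** *The problem $PWSPF$ is PSPACE-complete. This holds even if every clause has at most 4 variables, one of them private, and every variable occurs in at most 4 clauses. The same is true when White moves first.*

## 5. Uniform Planar Formulas

5.1. **Long Clauses.** In the plane, long clauses make the game trivial.

*Claim* 12. A planar formula in which every clause has at least 6 variables is safe.

*Proof.* Let $F$ be a nonempty family of clauses, and let $V$ be the set of their variables. Their incidence graph is simple, bipartite and planar, so Euler's formula gives $6|F|\le 2(|F|+|V|)-4$. Thus $|V|\ge2|F|$, and Claim 2(c) applies. □

5.2. **Padding Gadgets.** The usual way to lengthen a clause is to duplicate it, which can destroy planarity. We instead add to the clause a variable that White can take without losing her turn.

*Claim* 13. For $k=4$ and $k=5$ there is a safe planar $k$-uniform formula $Z_k$, with a variable $z$ such that $Z_k-\{z\}$ is not safe.

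*Proof.* Let $Z_4$ consist of the four clauses $\{z,s,c_i,y_{ij}\}$, for $i,j\in\{1,2\}$. To draw it, draw the $K_{2,4}$ between $z,s$ and the clauses, and put each $c_i$ in a face between its two clauses. The pair $\{z,s\}$ shows that $Z_4$ is safe.

If White owns $z$, she takes $s$. For some $i$, Red's reply leaves $c_i,y_{i1},y_{i2}$ free. She takes $c_i$ and then one of the other two.

For $k=5$, define a **wheel** on $z,s,c$ by the following six clauses, in which all other variables are new:

$$\begin{aligned}
K_1&=\{d,u_1,u_2,z,s\}, & K_2&=\{d,u_2,u_3,s,y_1\},\\
K_3&=\{d,u_3,u_4,s,c\}, & K_4&=\{d,u_4,u_5,c,y_2\},\\
K_5&=\{d,u_5,u_6,c,z\}, & K_6&=\{d,u_6,u_1,z,y_3\}.
\end{aligned}$$

Let $Z_5$ consist of two wheels on $z,s,c_1$ and two wheels on $z,s,c_2$.

*Planarity.* Draw the cycle $u_1,K_1,u_2,\dots,u_6,K_6$ with $d$ inside. Each of $s,c,z$ meets three consecutive clauses, and can be placed outside. Thus a wheel fits in a triangle with corners $z,s,c$. Now join $z$ to $s$ by four curves on the sphere, the first passing through $c_1$ and the third through $c_2$. Put one wheel in each of the four regions.

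*Safety.* Use the pair $\{z,s\}$, and in each wheel the pairs $\{d,u_3\}$, $\{u_4,y_2\}$, $\{u_5,u_6\}$ and $\{u_1,y_3\}$. These are disjoint, and every clause contains one of them.

*White's win.* If White owns $z$, she takes $s$. Red's reply leaves some $c_i$ and its two wheels untouched, and she takes that $c_i$. His next reply leaves one of these wheels untouched, and she takes its $d$. The clauses of this wheel are now

$$\{u_1,u_2\},\ \{u_2,u_3,y_1\},\ \{u_3,u_4\},\ \{u_4,u_5,y_2\},\ \{u_5,u_6\},\ \{u_6,u_1,y_3\}.$$

Any Red move leaves one of the triples $(K_1,K_2,K_3)$, $(K_3,K_4,K_5)$, $(K_5,K_6,K_1)$ untouched. By symmetry, say it is the first. White takes $u_2$, which forces $u_1$. She then takes $u_3$, and wins with $y_1$ or $u_4$. □

5.3. **The Classification.**

**Theorem 14.** *On planar $k$-uniform formulas, with either player moving first, deciding the winner is PSPACE-complete for $k\in\{4,5\}$, even if every variable occurs in at most 13 clauses. For every other $k$ it can be done in polynomial time.*

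*Proof.* Galliot, Gravier and Sivignon [7] give a polynomial-time algorithm for all formulas whose clauses have at most 3 variables. For $k\ge6$, Red always wins by Claim 12.

Let $k\in\{4,5\}$, and let $\phi$ be as in Theorem 11. Fill every clause up to size $k$ with new variables, each of which is the variable $z$ of its own copy of $Z_k$. Every copy is attached by a single edge of the incidence graph, so the resulting formula $\phi'$ is planar. A variable of $Z_k$ occurs in at most 12 clauses of its copy, and in at most one other clause.

If $\phi$ is safe, then so is its disjoint union with all the copies, and hence so is $\phi'$ by Claim 2(a).

If $\phi$ is not safe, White takes the variables $z$ one after another. Each time, Red must reply inside the same copy of $Z_k$, or lose there. None of his replies satisfies a clause coming from $\phi$. White then moves first in $\phi$ and wins.

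Doubling handles the case in which Red moves first. □

## 6. Two Reductions Without Bridges

6.1. **The Domination Game.** In the Maker–Breaker domination game [5], Dominator and Staller alternately take vertices of a graph. Dominator wins if his vertices form a dominating set. This is Schaefer's game with the closed neighborhoods as clauses and Dominator as Red. It is PSPACE-complete on bipartite graphs [5]. On outerplanar graphs, one can decide in polynomial time whether Dominator wins moving second [1].

**Theorem 15.** *With either player moving first, the Maker–Breaker domination game is PSPACE-complete on planar bipartite graphs of maximum degree 6.*

*Proof.* Let $\phi$ be as in Theorem 11, and choose a private variable $y_K$ in each clause $K$. Form a graph on the variables by joining each $y_K$ to the other variables of $K$. This is the incidence graph with the chosen leaves deleted and each $K$ renamed $y_K$, so it is planar and bipartite.

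For every variable $x$ that was not chosen, add four vertices $\alpha_x,\alpha'_x,\beta_x,\beta'_x$. Join each of $\alpha_x,\alpha'_x$ to each of $x,\beta_x,\beta'_x$. The graph stays planar and bipartite, and its degrees are at most 6.

The closed neighborhood of $y_K$ is $K$. Every other closed neighborhood contains one of the pairs $\{\alpha_x,\alpha'_x\}$, $\{\beta_x,\beta'_x\}$, which are disjoint from each other and from $\phi$. By Claim 2, the formula of closed neighborhoods is safe if and only if $\phi$ is. Doubling handles the case in which Dominator moves first. □

6.2. **Tumbleweed on a Full Board.** We use the rules of generalized Tumbleweed from [2], which allow arbitrary configurations. When no cell is empty, a cell sees exactly its neighbors, and the rules read as follows.

Each cell of a hexagonal board holds a stone of strength between 1 and 6. A player may pass, or may replace a stone whose strength is less than the number of neighboring stones of the player's color. The new stone has the player's color, and that number as its strength. After two consecutive passes, the player with more stones wins.

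**Theorem 16.** *Deciding the winner of generalized Tumbleweed is PSPACE-complete on configurations with no empty cells and no gray stones.*

*Proof.* Membership is [2, Theorem 3]. For hardness, let $\phi$ be an instance of $PWSPF$ with $\mu$ clauses.

*The graph.* In the incidence graph of $\phi$, replace every variable and every clause by a binary tree with one leaf per occurrence, respecting the embedding. For every occurrence, add a 4-cycle. Join one of its vertices to the leaf of the variable, and join the opposite vertex, called a **valve**, to the leaf of the clause.

Join the root of each variable's tree to a **variable vertex**, which also has two pendant **anchors**. Join the root of each clause's tree to a pendant **terminal**. The resulting graph is planar and has maximum degree 3.

*The drawing.* Removing one class of the proper 3-coloring of the cells leaves a honeycomb graph. Each of its cells has three neighbors in the honeycomb and three removed neighbors.

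Our graph has an orthogonal grid drawing of polynomial size, computable in polynomial time [17]. Magnify it by a factor $M$ and follow it in the honeycomb, to get an induced subdivision of the graph. Cut each path to an anchor back to its first cell, which becomes the anchor.

The number of cells used grows linearly in $M$, while there is room for $\Omega(M^2)$ cells around each terminal. So, for a polynomially large $M$, we can grow every terminal into a connected **territory** of $L$ honeycomb cells, where $L$ exceeds the number of drawn cells outside the territories. Each territory touches only the path leading to it.

*The stones.* Every drawn cell holds a white stone. Its strength is 6 on an anchor, 1 on a variable cell, and 4 on a valve. On any other drawn cell it is $6-d$, where $d\in\{1,2,3\}$ is the number of its drawn neighbors.

All other cells hold stones of strength 6, and those adjacent to the drawing are red. Take a sufficiently large board of polynomial size, with the drawing in its interior. Its number of cells $\nu$ is odd. Color the remaining stones so that Red has $(\nu+1)/2-\mu L$ stones in total. Red moves first.

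*The play.* Stones of strength 6 are never replaced, so a drawn cell never has more than 3 white neighbors. White can therefore only pass, or play on a variable cell that has not been played. Red can also play on such a cell, and then it is his for good. He can capture a valve once two of its drawn neighbors are red. He can capture any remaining drawn cell, except an anchor, once one of them is red.

Call the cells between a variable cell $x$ and its valves, including the valves, the **region** of $x$. The drawn neighbors of the region are $x$ and one cell beyond each valve. Hence no cell of the region can be the first to turn red while $x$ is white. If White plays first on $x$, she therefore gives it strength 3, and it never has more than 3 red neighbors. So each variable cell goes to whoever plays on it first.

If Red owns $x$, he can capture its region and then the territory of every clause containing $x$. If White owns all the variables of a clause, then its valves stay white, and so does its territory.

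Thus, if Red's variables satisfy $\phi$, he can reach at least $(\nu+1)/2$ stones. Otherwise he gains fewer than $\mu L$ stones and loses. The winner of $\phi$ wins the configuration by following the same strategy on the variable cells, treating all other moves as passes (Fact 1), and passing only when no other move is available. □

In particular, gray stones are not needed, as Bahack expected [2, §5.3], and neither are long lines of sight. We make no claim that these configurations can be reached from a legal opening.

## 7. Conclusion

7.1. **Amplifiers: the Highlight of our Technique.** A race enforces a protocol only if one wasted move loses. Here this means that Red must be able to absorb an extra White variable anywhere in the formula.

The four clauses in (1) provide the necessary slack. They involve only six variables and admit no pairing, yet Red wins by choosing his reply after seeing White's move. As a result, an amplifier that keeps one input can give up both outputs, and five amplifiers can repair a loss at any one place. The crossings are then removed in the token game, where the order of play is prescribed.

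7.2. **The Implication of our Result.** A reduction from Schaefer's game may now assume that the formula is planar and drawn on a square grid of polynomial size. It needs gadgets for variables, clauses and the lines between them, and these lines never have to cross.

7.3. **Smaller Degrees?** Theorem 14 settles the clause sizes, but we have not optimized the other parameters. We do not know the least number of occurrences per variable for which the planar game is hard. We also do not know whether the domination game is hard on planar graphs of maximum degree 3, or on subgraphs of the square grid.
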